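\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=cyan,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}

\title{Rescaling the Hidden Layer: A Short Proof of the Lower Bound for Anisotropy-Induced Plasticity Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with very unequal singular values can be slow to learn a new task. Kastner, De La Vega and Farahmand proved a logarithmic lower bound on this delay for two-layer linear networks under projected gradient flow. We give a simpler proof, with the same constant, that never computes the gradient of the loss in the weights. The mass of a hidden subspace changes at the rate at which a certain rescaling of the hidden layer changes the loss, and this rate is controlled by Lipschitz continuity alone.
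\end{abstract}

\section{Introduction}

Training on one task can leave a neural network less able to learn the next. This \emph{loss of plasticity} is a recurring obstacle in continual and reinforcement learning \citep{lyle2023,dohare2024}.

\citet{kastner2026} trace part of the problem to the spread of the singular values of the weights, and call the effect \emph{anisotropy-induced plasticity loss} (AIPL). Their main theorem concerns a task that needs a hidden subspace in which the weights are currently small. It says that the time to solve such a task is at least logarithmic in the inverse size of those weights. Their proof, the only one we know, works out the update of each layer and estimates its terms separately.

In this work, we prove the theorem by exchanging the roles of two functions. The derivative of the subspace mass along the gradient of the loss equals the derivative of the loss along the gradient of the mass. The second is easier to bound, because the gradient of the mass does not involve the data: it only rescales the hidden layer. One identity and one triangle inequality then take the place of all the layer-wise estimates.

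We proceed as follows. Section~\ref{sec:background} recalls the steps of the original proof, Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:rescaling} presents the identity. Section~\ref{sec:related} discusses the earlier ideas on which we draw. The complete proof is in Appendix~\ref{app:proof}, and it relies on no outside result beyond calculus and linear algebra.

\section{Ingredients of the Original Proof}\label{sec:background}

\citet[Appendix C]{kastner2026} show that the mass $M$ of a subspace obeys $\dot M\le 4AM$, where $A$ depends on the data, and then integrate. They reach this inequality in three stages.

\textbf{Layer gradients.} The population gradients of the two layers are derived in closed form.

\textbf{Projected estimates.} Each gradient is projected onto the subspace and bounded by the projected norm of the opposite layer, using a bound of $\sqrt2$ on the softmax residual.

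\textbf{Radial corrections.} The two multipliers that keep the layers at unit norm are bounded. The four resulting contributions to $\dot M$ are then added.

We keep their target inequality, its integration, and the $\sqrt2$ bound. The three stages are no longer needed.

\section{Theoretical Analysis of Adaptation Time}\label{sec:theory}

We use the model of \citet{kastner2026}. The weights are $W=(W_1,W_2)\in\R^{r\times d}\times\R^{K\times r}$, with the Frobenius inner product summed over the layers. The input $X\in\R^d$ is random, and a teacher assigns it a probability vector $p^*(X)$. The cross-entropy loss is
\[
L(W)=\ell(W_2W_1),\qquad
\ell(B)=-\E\sum_{k=1}^K p_k^*(X)\log\operatorname{softmax}(BX)_k .
\]
We put $A=\sqrt2\,\E\|X\|$ and assume only that $0<A<\infty$. Projected gradient flow is the following flow on the product of spheres $\|W_1\|_F=\|W_2\|_F=1$:
\begin{equation}\label{eq:flow}
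\dot W=-\Pi_W\nabla L(W),\qquad
(\Pi_WZ)_i=Z_i-\langle Z_i,W_i\rangle W_i\quad(i=1,2).
\end{equation}
Here $\Pi_W$ is the orthogonal projection onto the tangent space at $W$.

\begin{definition}[\citealp{kastner2026}]
Fix a subspace $\U\subseteq\R^r$ with orthogonal projector $P$. Its \emph{mass} is
\[
M(W)=\|PW_1\|_F^2+\|W_2P\|_F^2 .
\]
\end{definition}

Let $n_1,\sigma_1$ be the rank and largest singular value of $PW_1(0)$, and let $n_2,\sigma_2$ be those of $W_2(0)P$. Let $\kappa_i$ be the condition number of $W_i(0)$, and put $\kappa=\min(\kappa_1,\kappa_2)$. We call $\U$ \emph{aligned} if $\sigma_i$ is the smallest singular value of $W_i(0)$ for both $i$. Below, a zero denominator or an infinite $\kappa$ makes the bound read $T=\infty$.

\begin{theorem}\label{thm:main}
Assume that every solution of the task has mass at least $m$, where $m>M(W(0))$. Let $T\in[0,\infty]$ be the first time at which the flow \eqref{eq:flow} solves the task. Then
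\begin{equation}\label{eq:general}
T\ \ge\ \frac1{4A}\log\frac{m}{n_1\sigma_1^2+n_2\sigma_2^2}
\ \ge\ \frac1{4A}\log\frac{m}{n_1\sigma_1+n_2\sigma_2}.
\end{equation}
If $\U$ is aligned, then
\begin{equation}\label{eq:aligned}
T\ \ge\ \frac1{4A}\log\frac{m\kappa^2}{n_1+n_2}.
\end{equation}
If, in addition, $n_1,n_2\le1$ and each $W_i(0)$ has at least two singular values, then
\begin{equation}\label{eq:kappa}
T\ \ge\ \frac1{4A}\log(m\kappa).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains both assertions of the main theorem of \citet[Section 4]{kastner2026}. Their first assertion is the outer inequality of \eqref{eq:general}, and $1/(4A)$ is the constant hidden in their symbol $\gtrsim$. They write $\sigma_i$ as a norm $\|\cdot\|_*$ and describe it as a largest singular value; reading it as the nuclear norm would only weaken the assertion.

Their second assertion is $T\gtrsim\log(m\kappa)$. Its proof takes $\U$ aligned with $n_1=n_2=1$, and yields $T\ge\frac1{4A}\log(m\kappa/2)$. Since $\kappa\ge1$, this follows from \eqref{eq:aligned} in all dimensions. Bound \eqref{eq:kappa} also removes the factor $2$ inside the logarithm.

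\section{Rescaling: Bounding Mass Growth via the Loss}\label{sec:rescaling}

An orthogonal projection is self-adjoint, so along the flow
\[
\dot M=-\langle\nabla M,\Pi_W\nabla L\rangle=-\langle\Pi_W\nabla M,\nabla L\rangle .
\]
We may therefore move the weights in the direction $\Pi_W\nabla M$ and watch the loss. This motion stretches $\U$ in both layers and then renormalizes. Its effect on the product $W_2W_1$ can be read off directly.

\begin{proposition}\label{prop:identity}
Along the flow \eqref{eq:flow},
\begin{equation}\label{eq:identity}
\dot M=-2\,\big\langle\nabla\ell(W_2W_1),\ 2W_2PW_1-M\,W_2W_1\big\rangle,
\qquad\text{and hence}\qquad |\dot M|\le4AM .
\end{equation}
\end{proposition}

The term $2W_2PW_1$ comes from stretching and the term $MW_2W_1$ from renormalizing. Each has norm at most $M$. A rescaling of a nearly empty subspace thus barely changes the network, and so training can only fill that subspace slowly.

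\section{Related Work}\label{sec:related}

The closest work is that of \citet{kastner2026}, to whom the model, the mass, the theorem and the inequality $\dot M\le4AM$ are due. Our contribution is the shorter derivation. The sharper forms of the bounds in Theorem~\ref{thm:main} are small by-products.

Pairing the loss gradient with an infinitesimal rescaling is an established device. \citet{du2018} use it to show that the layers of homogeneous networks stay balanced, and \citet{kunin2021} derive conservation laws from general continuous symmetries in this way. Their rescalings leave the loss unchanged, whereas ours changes it at a rate $O(M)$. \citet{lyu2020} use a rescaling of all the weights, through Euler's identity, to follow the growth of the parameter norm. Logarithmic waiting times for small weights appear in \citet{saxe2014}, \citet{jacot2021} and \citet{kumar2024}.

A second line of work studies sets that training cannot leave. \citet{simsek2021} show that gradient flow preserves permutation-symmetric subspaces and does not enter them in finite time. \citet{chen2023} and \citet{ziyin2024} obtain invariant sets from reflections. The latter treats low-rank factorizations, gives a linearized escape rate, and draws the connection with plasticity. \citet{joudaki2026} describe plasticity loss as confinement to invariant manifolds. Appendix~\ref{app:mirror} applies the reflection idea of these papers to the present flow.

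\section{Conclusion}

We proved the AIPL lower bound by differentiating the loss along a rescaling of the hidden layer. The argument uses nothing about the loss except that it is a $C^1$, $A$-Lipschitz function of $W_2W_1$. Theorem~\ref{thm:main} therefore holds for every such loss.

\appendix
\section*{\centering APPENDICES}

There are two appendices:
\begin{itemize}
\item Appendix~\ref{app:proof} is the whole proof of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:mirror} is optional. It derives the logarithm from symmetry alone, with an unspecified constant.
\end{itemize}

\section{Theoretical Results}\label{app:proof}

We first record the one fact about cross-entropy that we need.

\begin{lemma}[Lipschitz loss]\label{lem:lip}
The function $\ell$ is $C^1$ and $A$-Lipschitz in the Frobenius norm.
\end{lemma}

\begin{proof}
As a function of the logits $z$, cross-entropy has gradient $p-p^*$, where $p=\operatorname{softmax}(z)$. Both are probability vectors, so $\|p-p^*\|^2\le\|p\|^2+\|p^*\|^2\le2$. Hence
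\[
|\ell(B)-\ell(B')|\le\sqrt2\,\E\|(B-B')X\|\le A\|B-B'\|_F .
\]
Dominated convergence, with the bound $\sqrt2\|X\|$, shows that $\ell$ is $C^1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Write $a=\|PW_1\|_F^2$ and $b=\|W_2P\|_F^2$, so that $M=a+b$. Since $\nabla M=2(PW_1,W_2P)$, we have $\Pi_W\nabla M=2V$ with
\[
V=\big((P-aI)W_1,\ W_2(P-bI)\big).
\]
Moving $W$ with velocity $V$ moves the product $W_2W_1$ with velocity
\[
D=W_2V_1+V_2W_1=2W_2PW_1-M\,W_2W_1 .
\]
By self-adjointness of $\Pi_W$ and the chain rule,
\[
\dot M=-2\langle V,\nabla L(W)\rangle=-2\langle D,\nabla\ell(W_2W_1)\rangle .
\]
Finally, $W_2PW_1=(W_2P)(PW_1)$ and $\|W_2W_1\|_F\le1$, so $\|D\|_F\le2\sqrt{ab}+M\le2M$. Lemma~\ref{lem:lip} gives $|\dot M|\le 4AM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $T<\infty$. By Proposition~\ref{prop:identity}, $e^{-4At}M(W(t))$ is nonincreasing. A squared Frobenius norm is a sum of squared singular values, so
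\[
m\le M(W(T))\le e^{4AT}M(W(0))\le e^{4AT}\,(n_1\sigma_1^2+n_2\sigma_2^2).
\]
As $\sigma_i\le1$, this is \eqref{eq:general}.

Now let $\U$ be aligned, and let $s_i\le1$ be the largest singular value of $W_i(0)$. Then $\sigma_i=s_i/\kappa_i\le1/\kappa$, which gives \eqref{eq:aligned}. If $W_i(0)$ has at least two singular values, then
\[
\sigma_i^2=\frac{s_i\sigma_i}{\kappa_i}\le\frac{s_i^2+\sigma_i^2}{2\kappa_i}\le\frac1{2\kappa}.
\]
With $n_1,n_2\le1$, this gives \eqref{eq:kappa}.
\end{proof}

\section{The Logarithm from a Reflection}\label{app:mirror}

If the value of the constant does not matter, even the identity \eqref{eq:identity} can be skipped. For this appendix assume $\E\|X\|^2<\infty$, as \citet{kastner2026} do. Softmax has a bounded Jacobian, so $L$ is then $C^2$ by dominated convergence. The vector field in \eqref{eq:flow} is thus $C^1$ on the whole parameter space, and hence $\Lambda$-Lipschitz, for some $\Lambda>0$, on a ball containing the product of spheres. This constant does not depend on $\U$, $m$ or $W(0)$.

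Let $R=I-2P$, and let $\widetilde W=(RW_1,W_2R)$ be the mirror image of $W$. This map is an isometry of each layer and fixes the product $W_2W_1$. It therefore preserves both the spheres and the loss, and sends trajectories to trajectories. Moreover,
\[
\|W-\widetilde W\|^2=4M(W).
\]
Two trajectories of a $\Lambda$-Lipschitz field satisfy $\frac{d}{dt}\|W-\widetilde W\|^2\le2\Lambda\|W-\widetilde W\|^2$. Hence $\dot M\le2\Lambda M$, and the proof of Theorem~\ref{thm:main} goes through with $2\Lambda$ in place of $4A$.

\medskip\noindent\textbf{Remark.} In words, a network with little mass in $\U$ starts close to its mirror image, and the two can separate at most exponentially fast. Unlike $A$, the constant $\Lambda$ obtained by compactness may depend on the dimensions and the teacher. The uniform constant is supplied by Appendix~\ref{app:proof}.

\end{document}
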